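# Distributional Robust Kelly Strategy: A Short Proof of Optimality in the Long Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Breiman showed that a gambler who knows the distribution of returns does best in the long run by maximizing expected log growth. Sun and Boyd extended this to a gambler who knows only a set of possible distributions and maximizes the worst-case expected log growth. Their argument uses martingales under a nonlinear expectation. We give a short proof from one separating hyperplane in $\mathbb R^n$ and the convergence of ordinary nonnegative supermartingales.

The original statement is false if read literally, so we also determine what it should say. For an arbitrary uncertainty set, we prove worst-case convergence of relative wealth and domination of every essentially different strategy. We prove the bound on the expected limit under the boundedness that the original proof takes for granted, and without it for closed sets. Two examples show why the corrections are needed.

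## 1 Introduction

Kelly [1] proposed choosing bets to maximize expected log growth. Breiman [2] justified the proposal by comparing the Kelly gambler's wealth with that of an arbitrary competitor. The main theoretical result of Sun and Boyd [3, Theorems 7 and 8] makes the same comparison when the distribution varies within a known set. That result is our subject; their convex reformulations (Theorems 1–6) play no role here.

**Gambling.** A *bet* is a vector $b\in\mathbb R^n$ with $b\ge0$ and $\mathbf 1^Tb=1$. A return vector $r\in[0,R_M]^n$ multiplies the gambler's wealth by $r^Tb$. A *strategy* chooses the bet $b_N$ as a measurable function of the history $O_{N-1}=(r_1,\dots,r_{N-1})$. Its wealth is $S_N=\prod_{k\le N}r_k^Tb_k$.

**Distributional robust Kelly gambling.** Let $\Pi$ be a nonempty set of distributions of $r$. The set $\mathcal R$ of possible returns is the smallest closed set that carries all of them. For $b\ge0$, put

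$$G_\pi(b)=\mathbf E_\pi\log r^Tb,\qquad G_\Pi(b)=\inf_{\pi\in\Pi}G_\pi(b).$$

Since $G_\Pi$ is upper semicontinuous, some bet $b^\star$ maximizes it. Fix any maximizer and let $g=G_\Pi(b^\star)$. We assume $g>-\infty$, which is automatic when cash is available, as in [3]. The robust Kelly strategy bets $b^\star$ in every round and has wealth $S_N^\star$. We write

$$y=\frac{r}{r^Tb^\star},\qquad X_N=y_N^Tb_N,\qquad Z_N=\frac{S_N}{S_N^\star}=X_1\cdots X_N .$$

A strategy is *nonterminating* if every bet $b$ that it can place has $r^Tb>0$ on $\mathcal R$. It has *bounded ratios* if, for every such bet, $y^Tb$ is bounded on $\{r\in\mathcal R: r^Tb^\star>0\}$. With finitely many outcomes, every strategy has bounded ratios.

**The statement of Sun and Boyd.** Let $d(b)=\inf_{\pi\in\Pi}\,(G_\pi(b^\star)-G_\pi(b))$. The two claims in [3] are as follows.

- **(A)** For every strategy, $Z_\infty=\lim Z_N$ exists almost surely, and $\inf_{\pi_1,\pi_2,\ldots\in\Pi}\mathbf EZ_\infty\le1$.
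- **(B)** For a nonterminating strategy, $\{Z_N\to0\}=\{\sum_N d(b_N)=\infty\}$ almost surely.

A strategy for which the series diverges is called *essentially different* from the robust one.

These claims cannot be proved exactly as written. Section 3 establishes three points.

1. "Almost surely" must refer to a worst-case sequence of distributions. It cannot refer to every sequence.
2. The inequality in (A) can fail. Its proof in [3] asserts that the ratios are bounded, which does not follow from bounded returns.
3. The equality in (B) can fail. What survives is the inclusion which says that essentially different strategies are dominated.

**Related work on log-optimal betting.** For a known distribution, the supermartingale property of $Z_N$ is classical [2, 4, 5]. It rests on the inequality $\mathbf E\,y^Tb\le1$; see Bell and Cover [6], and Ramdas [7] for a recent short account. Testing an infinite product through its square root is due to Kakutani [8], with a predictable version by Kabanov, Liptser and Shiryaev [9]. Wang, Agrawal and Ramdas [10] characterize when a scalar betting martingale vanishes. Dividing out summable errors to obtain a supermartingale is in the spirit of Robbins and Siegmund [11].

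**Related work on robust decisions.** It is a familiar minimax principle that a robust decision is optimal against a least favorable distribution. Grünwald and Dawid [12] develop it for general losses, and Neufeld and Nutz [13] for robust portfolios in continuous time. Lemma 1 is a version of this principle, proved by the usual separation argument. We know of no proof of (A) and (B) other than the argument in [3].

**Contribution**

- We reduce the robust problem to $n$ inequalities about a single round. Convergence of $Z_N$ follows in a few lines, with no assumption on $\Pi$.
- We identify the event $\{Z_\infty=0\}$ using two explicit martingales. No convergence theorem for nonlinear expectations, or for martingales of both signs, is needed.
- We show that a deterministic sequence in $\Pi$ suffices, even when $\Pi$ is not convex. The results therefore also hold if the market may react to the history.

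## 2 Long-run properties of the robust Kelly strategy

This section gives the statements and the ideas. Complete proofs are in Section 5. A *mixture* is an average $\int\pi\,\lambda(d\pi)$, where $\lambda$ is a probability measure on $\Pi$. It is *finite* if $\lambda$ has finite support. *Closed* means weakly closed.

**Lemma 1.** *(a) For every $s>0$ there is a finite mixture $\mu_s$ such that*

$$\mathbf E_{\mu_s}\frac{sy_i}{1+sy_i}\le\mathbf E_{\mu_s}\log(1+sy_i)\le s,\qquad i=1,\dots,n. \tag{1}$$

*(b) Along some sequence $s\to0$, the $\mu_s$ converge weakly to a distribution $\pi^\star$ under which $r^Tb^\star>0$ almost surely and $\mathbf E_{\pi^\star}y_i\le1$ for all $i$. If $\Pi$ is closed, $\pi^\star$ is a mixture.*

The idea is to give the robust gambler an extra stake $s$. However she spreads it, her worst-case growth rises by at most $\log(1+s)$. Separation turns this into one distribution that limits the gain on each of the $n$ assets.

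Below, "under $\pi_1,\pi_2,\ldots$" means that the returns are independent with $r_N\sim\pi_N$.

**Theorem 1.** *For every strategy and every $\epsilon>0$ there is a sequence $\pi_1,\pi_2,\ldots\in\Pi$ under which $Z_N$ converges almost surely to a finite limit $Z_\infty$. If the strategy has bounded ratios, or if $\Pi$ is closed, the sequence can be chosen so that also $\mathbf EZ_\infty\le1+\epsilon$.*

The idea is to use $\mu_{s_N}$ in round $N$, with $\sum s_N$ small. By (1), $Z_N$ is then a nonnegative supermartingale times a convergent increasing process.

For the second theorem, define $D(b)=G_{\pi^\star}(b^\star)-G_{\pi^\star}(b)$.

**Theorem 2.** *For a nonterminating strategy, the sequence in Theorem 1 can be chosen so that, almost surely,*

$$\{Z_\infty=0\}=\Big\{\sum_N D(b_N)=\infty\Big\}\supseteq\Big\{\sum_N d(b_N)=\infty\Big\}. \tag{2}$$

The idea is to normalize $Z_N^{1/2}$ and $Z_N^{-1/2}$ into martingales. The first forces $Z_N\to0$ when the series diverges, and the second prevents it when the series converges.

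When $\Pi$ is a single distribution, $D=d$ and we recover Breiman's theorem. When $\Pi$ is closed and convex, the proofs allow $\pi_N=\pi^\star$ and $\epsilon=0$ for all strategies at once.

## 3 Two examples

**A coin with unknown bias.** The gambler may hold cash or stake a fraction $f$ at even odds. The winning probability is $p\in[1/2,q]$, where $q=\log2/\log3$. The worst-case growth is $\frac12\log(1-f^2)$, so the robust strategy holds cash. Also

$$d(f)=-q\log(1+f)-(1-q)\log(1-f),\qquad d(1/2)=0,\qquad d'(1/2)>0 .$$

First stake $f=1/2$ in every round. When $p=q$ throughout, $\log Z_N$ is a nondegenerate centered random walk, and $Z_N$ has no limit. So convergence does not hold under every sequence.

For the same strategy $X_N\in\{1/2,3/2\}$, so any finite limit of $Z_N$ is zero. Yet $\sum d(b_N)=0$. Hence (A) and (B) cannot both hold, whatever the law of the returns.

Next stake $f_N=1/2+1/(4N)$, so that $\sum d(b_N)=\infty$. When $p=q$ throughout, $\log Z_N$ has bounded independent increments, mean $O(\log N)$ and variance of order $N$. The central limit theorem gives $\mathbf P(Z_N>1)\to1/2$. So domination does not hold under every sequence either.

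**A rare crash.** The gambler may hold cash or one risky asset. For $k\ge4$ let $a_k=2k^{3/k}$, so that $a_k<6$ and $a_k\to2$. Under $\nu_k$ the asset returns $a_k/k^3$ with probability $1/k$, and $a_k$ otherwise. Let $\Pi=\{\nu_k:k\ge4\}$, or its convex hull.

The asset has expected log return $\log2$ under every $\nu_k$. A bet with cash fraction $t$ has worst-case growth at most $\lim_k\log((1-t)a_k+t)=\log(2-t)$. The unique robust bet therefore puts everything on the asset.

Now hold cash in the first round and use $b^\star$ afterwards. Then $Z_\infty$ is the reciprocal of the asset's first return, whose mean under $\nu_k$ is at least $k^2/a_k>2$. Thus $\inf\mathbf EZ_\infty\ge2$, and the extra hypothesis in Theorem 1 cannot simply be dropped.

## 4 Discussion about the scope of the theorems

**Growth rate.** Lemma 1 also gives maximality of the worst-case growth rate at every finite horizon. Put $a=\prod_i(1+sy_i)$. By (1), $\mathbf E_{\mu_s}[y^Tb/a]\le1$ and $\mathbf E_{\mu_s}\log a\le ns$. Jensen's inequality gives $G_{\mu_s}(b)\le G_{\mu_s}(b^\star)+ns$, and (3) below gives $G_{\mu_s}(b^\star)<g+s$. Averaging as in Section 5 and letting $s\to0$, every strategy satisfies

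$$\inf_{\pi_1,\dots,\pi_N\in\Pi}\mathbf E\log S_N\le Ng=\inf_{\pi_1,\dots,\pi_N\in\Pi}\mathbf E\log S_N^\star .$$

**Ties.** The theorems hold for each fixed maximizer $b^\star$. For closed $\Pi$, the robust gambler may also switch among maximizers. To see this, take $b^\star$ with the largest support in the convex set of maximizers. For any other maximizer $b'$, the ratio $y^Tb'$ is bounded, and $\mathbf E_{\mu_s}\log y^Tb'\ge-s$ by (3). In the limit $\mathbf E_{\pi^\star}\log y^Tb'\ge0$, while $\mathbf E_{\pi^\star}y^Tb'\le1$. So $y^Tb'=1$ almost surely under $\pi^\star$, and switching does not change her wealth.

**Nontermination.** We require $r^Tb>0$ on all of $\mathcal R$. With infinitely many outcomes, almost sure positivity is too weak even for a single distribution $\pi$. A bet can have $r^Tb>0$ almost surely and $G_\pi(b)=-\infty$. Placing it once and then following $b^\star$ makes the series infinite while $Z_\infty>0$.

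## 5 Supplementary Material: Proofs of the results in Section 2

Besides separation of convex sets in $\mathbb R^n$, we use two textbook facts.

- A nonnegative supermartingale starting at $1$ converges almost surely to a finite limit of mean at most $1$.
- Distributions on a compact metric space form a weakly compact set. Suppose $\mu_j\to\pi$ weakly. Then $\mathbf E_{\mu_j}f\to\mathbf E_\pi f$ for bounded, $\pi$-almost everywhere continuous $f$, and $\limsup\mathbf E_{\mu_j}f\le\mathbf E_\pi f$ for upper semicontinuous $f$ bounded above. Moreover, these laws are realized by random variables that converge almost surely (Skorokhod). See [14].

**Averaging.** It suffices to prove the theorems for independent returns drawn from mixtures $\int\pi\,\lambda_N(d\pi)$. Indeed, their joint law is the average of $\pi_1\otimes\pi_2\otimes\cdots$ over independent draws $\pi_N\sim\lambda_N$. By Fubini's theorem, an almost sure statement then holds under almost every drawn sequence. An upper bound on an expectation holds under a set of sequences of positive probability. Some sequence therefore satisfies both.

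**Proof of Lemma 1.** (a) We claim that some finite mixture $\mu_s$ satisfies

$$G_{\mu_s}(b^\star+se_i)<g+s,\qquad i=1,\dots,n. \tag{3}$$

As $\mu$ ranges over finite mixtures, the vectors $\big(G_\mu(b^\star+se_i)-g-s\big)_i$ form a convex subset of $\mathbb R^n$. If it missed the open negative orthant, separation would give a bet $b$ such that, for all $\pi\in\Pi$,

$$g+s\le\sum_i b_i\,G_\pi(b^\star+se_i)\le G_\pi(b^\star+sb),$$

the second step by concavity. But $b^\star+sb$ is $1+s$ times a bet, so $G_\Pi(b^\star+sb)\le g+\log(1+s)<g+s$. This contradiction proves (3).

Subtracting $G_{\mu_s}(b^\star)\ge g$ from (3) gives the second inequality in (1). The first follows from $x/(1+x)\le\log(1+x)$.

(b) Let $\pi^\star$ be a weak limit of the $\mu_s$ along a sequence $s\to0$. Upper semicontinuity gives $G_{\pi^\star}(b^\star)\ge g$. Thus $r^Tb^\star>0$ almost surely under $\pi^\star$, and $y$ is almost everywhere continuous.

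By (1), $\mathbf E_{\mu_s}[y_i/(1+ty_i)]\le1$ whenever $s\le t$. The integrand is bounded, so the inequality passes to $\pi^\star$. Letting $t\downarrow0$ gives $\mathbf E_{\pi^\star}y_i\le1$ by monotone convergence.

If $\Pi$ is closed, it is compact, and any weak limit point of the mixing measures represents $\pi^\star$ as a mixture. □

**Proof of Theorem 1.** Take any $s_k>0$ with $\sigma=\sum s_k<\infty$, and draw $r_k\sim\mu_{s_k}$ independently. Put

$$a_k=\prod_{i:\,b_{k,i}>0}(1+s_ky_{k,i}),\qquad A_N=a_1\cdots a_N .$$

By (1),

$$\mathbf E\Big[\frac{X_k}{a_k}\,\Big|\,O_{k-1}\Big]\le\sum_i b_{k,i}\,\mathbf E\frac{y_{k,i}}{1+s_ky_{k,i}}\le1 .$$

So $Z_N/A_N$ is a nonnegative supermartingale, with a limit $M$ satisfying $\mathbf EM\le1$. The sequence $A_N$ increases to a limit $A$, and $\mathbf E\log A\le n\sigma$ by (1). Hence $Z_N\to MA<\infty$ almost surely.

If the ratios are bounded, a single constant $C$ bounds $y_i$ for each of the finitely many assets that the strategy can use. Then $\mathbf EZ_\infty\le e^{nC\sigma}$, which is at most $1+\epsilon$ for small $\sigma$.

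If $\Pi$ is closed, draw every return from the mixture $\pi^\star$ instead. By Lemma 1(b), $Z_N$ itself is then a supermartingale, and $\mathbf EZ_\infty\le1$. □

**Proof of Theorem 2.** If $r^Tb>0$ on $\mathcal R$, then $\log r^Tb^\star-\log r^Tb$ is upper semicontinuous and bounded above on $\mathcal R$. Its mean is at least $d(b)$ under every $\mu_s$, hence also under $\pi^\star$. So $D(b_N)\ge d(b_N)$, which gives the inclusion in (2). It remains to prove the equality.

*Step 1: one round.* Take expectations under $\pi^\star$, and put

$$u_b=\sqrt{y^Tb},\qquad h(b)=\mathbf E(1-u_b),\qquad H(b)=\mathbf E(1/u_b-1).$$

From $\mathbf Eu_b^2\le1$ and $1-u\le-\log u\le1/u-1$ we get

$$\mathbf E(1-u_b)^2\le2h(b),\qquad 0\le h(b)\le\tfrac12D(b)\le H(b).$$

There is an $\eta>0$ such that $h(b)<\eta$ implies $u_b\ge1/2$ almost surely. Otherwise, take violating bets $b^j$ with $h(b^j)\to0$ and, by compactness, $b^j\to b$. Fatou's lemma gives $u_b=1$ almost surely. But $b^j\ge b/4$ entrywise for large $j$, so $u_{b^j}\ge1/2$, a contradiction.

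Since $1/u-1=(1-u)+(1-u)^2/u$, it follows that $H(b)\le5h(b)$ whenever $h(b)<\eta$. Nontermination bounds each $u_{b_N}$ away from zero, so $h(b_N)<1$ and $H(b_N)<\infty$. Therefore $\sum h(b_N)$, $\sum D(b_N)$ and $\sum H(b_N)$ converge or diverge together.

*Step 2: two martingales.* Let each return have law $\pi^\star$, independently of all earlier information, which may include more than past returns. Then $Z_N$ is a nonnegative supermartingale and converges. The processes

$$\frac{Z_N^{1/2}}{\prod_{k\le N}(1-h(b_k))},\qquad\frac{Z_N^{-1/2}}{\prod_{k\le N}(1+H(b_k))}$$

are nonnegative martingales, so almost surely both are bounded.

If $\sum D(b_N)=\infty$, the first denominator tends to zero, and so $Z_\infty=0$. If $\sum D(b_N)<\infty$, the second denominator is bounded, and so $Z_\infty>0$. This proves the theorem for closed $\Pi$.

*Step 3: sets that are not closed.* By Lemma 1(b) and Skorokhod's theorem, we can choose the $s_N$ in the proof of Theorem 1 as small as we wish, together with independent pairs $(r_N,r_N')$ such that

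$$r_N\sim\mu_{s_N},\qquad r_N'\sim\pi^\star,\qquad\mathbf P\big(\|y_N-y_N'\|_\infty>2^{-N}\big)\le2^{-N}.$$

Compute the bets from the unprimed returns. Put $X_N'=(y_N')^Tb_N$ and $Z_N'=X_1'\cdots X_N'$. Step 2 applies to $Z_N'$, so $\{Z_\infty'=0\}=\{\sum D(b_N)=\infty\}$ almost surely.

By the Borel–Cantelli lemma, $\sum|X_N-X_N'|<\infty$ almost surely, and all the factors are positive. If either product has a positive limit, its factors tend to $1$. Then $\sum|\log X_N-\log X_N'|<\infty$, and the other product has a positive limit too. Hence $\{Z_\infty=0\}=\{Z_\infty'=0\}$ almost surely, which proves (2). □
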